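\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tP}{\widetilde{\Phi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Separate Encoding of a Tuple of Multivariate Gaussian Sources with
Individual Fidelity Criteria: Exact Rates for Canonical Correlations or
Weight Ratios up to 0.85}
\author{Claude}
\date{Autonomous unpublished manuscript}

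\begin{document}
\maketitle

\begin{abstract}
Two encoders separately compress the two vector components of a memoryless
Gaussian source with nonsingular covariance. One decoder reconstructs both,
under individual square-error or error-covariance criteria. First, we prove
that Berger--Tung coding with Gaussian test channels minimizes the weighted
sum rate, in all dimensions and at all distortion levels, if either the
largest canonical correlation or the ratio of the smaller rate weight to the
larger is at most $0.85$. The first condition determines the entire rate
region. The second applies to every such tuple, and implies that Gaussian
test channels with time sharing are always within $9\%$ of the optimal rates.
Second, we determine the entire region for arbitrary correlations in two
cases: covariance criteria whose block-diagonal matrix is at most six times
the source covariance, and square-error criteria when the covariance blocks
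are diagonal. The last case yields the square-error rate distortion region of
two jointly stationary scalar Gaussian processes with continuous positive
definite spectral density.
\end{abstract}

\section{Literature Review, Problem Formulation, and Main Contributions}

\subsection{Literature Review}

The joint rate distortion function (RDF) of a tuple $(X_1,X_2)$ is the least
rate needed by an encoder that observes both sources. Gray \cite{gray} bounded
it from below, and Xiao and Luo \cite{xiao} computed it for scalar Gaussian
sources. Stylianou, Charalambous and Charalambous \cite{scc} treated
multivariate Gaussian sources with individual square-error criteria. They
obtained a linear Gaussian realization of the optimal test channel, a
semidefinite program, a formulation in canonical variables, and a closed form
on a positive surface of the distortion region. For recent developments see
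\cite{chen26}.

We study the same sources and criteria when $X_1$ and $X_2$ are encoded
\emph{separately}. The joint RDF is then only a lower bound on the sum rate,
and the question is whether linear Gaussian test channels, used in the scheme
of Berger \cite{berger} and Tung \cite{tung}, remain optimal. For memoryless
scalar sources, Oohama \cite{oohama} found part of the rate region and Wagner,
Tavildar and Viswanath \cite{wtv} completed it. Wang, Chen and Wu \cite{wcw}
gave another proof of the sum rate. It matters that the criteria are
individual: if the decoder wants a difference of the sources, lattice codes
can do better \cite{kp}.

For vector sources, Rahman and Wagner \cite{rw1,rw2} solved the problem in
which only one source is reconstructed. The closest work on two criteria is
that of Wang and Chen \cite{wc13,wc14}. They bound every supporting line of
the rate region, and prove tightness in high-resolution and weak-dependence
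regimes. Results for non-Gaussian sources at small distortions are found in
\cite{zb,lowdist}.

\subsection{Problem Formulation}

\subsubsection{The Rate Region}
Let $X=(X_1,X_2)$, $X_i\in\mathbb{R}^{p_i}$, be a zero-mean Gaussian vector
with covariance $Q\succ0$, and put $P=Q^{-1}$. Double subscripts denote the
blocks of a matrix. The largest canonical correlation of $Q$ is
\[
\rho(Q)=\big\|Q_{11}^{-1/2}Q_{12}Q_{22}^{-1/2}\big\|<1,
\]
where $\|\cdot\|$ is the operator norm. Logarithms are natural.

A \emph{fidelity set} $\cF_i$ is a closed convex set of symmetric
$p_i\times p_i$ matrices that contains a positive definite matrix, and such
that $S'\preceq S\in\cF_i$ implies $S'\in\cF_i$. The two main examples are
\begin{align}
\cF_i&=\{S:\tr S\le\Delta_i\},\quad \Delta_i>0, \label{eq:trace}\\
\cF_i&=\{S:S\preceq D_i\},\quad D_i\succ0. \label{eq:cov}
\end{align}
The square-error criteria of \cite{scc} are \eqref{eq:trace}.

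Let $X^n=(X(1),\dots,X(n))$ consist of independent copies of $X$. A code with
rates $(R_1,R_2)$ has messages $M_i=f_i(X_i^n)$ that take at most $e^{nR_i}$
values. With $M=(M_1,M_2)$, the best decoder is the conditional mean, and its
error covariance is
\begin{align}
E=\frac1n\sum_{k=1}^n\Ex\big\{\mathrm{cov}\big(X(k)\,|\,M\big)\big\}.
\label{eq:E}
\end{align}
The rate region $\cR$ is the set of $(R_1,R_2)$ such that, for every $\eta>0$,
some code has rates $R_i+\eta$ and $E_{ii}-\eta I\in\cF_i$, $i=1,2$. It is
convex by time sharing.

\subsubsection{Gaussian Test Channels}
For $K=\diag(K_1,K_2)\succeq0$ let $U_i=K_i^{1/2}X_i+V_i$, where $V_1,V_2$ are
standard Gaussian vectors independent of each other and of $X$. The error
covariance of $X$ given $U=(U_1,U_2)$ is $\Sigma(K)=(P+K)^{-1}$, and
\[
\iota(K_1,K_2)=I(X;U)=\tfrac12\log\det(I+QK).
\]
Call $K$ \emph{feasible} if $\Sigma(K)_{ii}\in\cF_i$, $i=1,2$. Let $\cB(K)$ be
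the set of rate pairs satisfying
\begin{align*}
R_1&\ge\iota(K_1,K_2)-\iota(0,K_2),\\
R_2&\ge\iota(K_1,K_2)-\iota(K_1,0),\\
R_1+R_2&\ge\iota(K_1,K_2),
\end{align*}
and let $\cG$ be the union of $\cB(K)$ over feasible $K$. The Berger--Tung
theorem \cite{berger,tung}, in its Gaussian form \cite{oohama,wc13}, states
that $\cG\subseteq\cR$. Our objective is the converse.

Consider weights $w_1,w_2>0$, and let $m=\min_iw_i/\max_iw_i$ be the
\emph{weight ratio}. After scaling, and exchanging the encoders if necessary,
$w=(1,m)$. Throughout, $\nu=1-m$. The minimum of $R_1+mR_2$ on $\cB(K)$ is
\[
J_m(K)=\iota(K_1,K_2)-\nu\,\iota(0,K_2).
\]

\subsection{Main Contributions}

\begin{enumerate}
\item For every $Q\succ0$ and all fidelity sets, Gaussian test channels attain
the minimum weighted sum rate if $m\le0.85$ (Theorem~\ref{thm:lines}).
Consequently $\frac{37}{34}\cR\subseteq\conv\cG\subseteq\cR$
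(Theorem~\ref{thm:region}).
\item If $\rho(Q)\le0.85$, then $\cR=\cG$ for all fidelity sets, with no time
sharing. For arbitrary $\rho(Q)$, the same holds under \eqref{eq:cov} if
$\diag(D_1,D_2)\preceq6Q$, and under \eqref{eq:trace} if the blocks of $Q$ are
diagonal (Theorem~\ref{thm:region}).
\item We determine the square-error rate distortion region of two jointly
stationary scalar Gaussian processes with continuous positive definite
spectral density (Theorem~\ref{thm:process}).
\end{enumerate}
The constants depend neither on the dimensions nor on the distortion levels.

Three ingredients come from earlier work. The auxiliary Gaussian observation
that makes $X_1$ and $X_2$ conditionally independent is from \cite{wtv}. The
comparison of error covariances with and without that observation is from
\cite{wcw}. Weighted sum rates were treated by estimation-theoretic arguments
in \cite{wc13,wc14,eu}.

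We add two steps. The first follows the errors given $M$ and given $M_2$ along
one path of observations, chosen so that the Gaussian error covariance moves
on a straight line. This reduces the converse to a linear matrix inequality
(Theorem~\ref{thm:converse}). The second solves that inequality in the
canonical variables of the \emph{error}, using only the first-order optimality
conditions (Lemma~\ref{lem:cert}).

\section{Properties of Optimal Gaussian Test Channels}

Fix $m\in(0,1]$. Given $K$, write $\bar K_1=\diag(K_1,0)$,
$\bar K_2=\diag(0,K_2)$, and
\[
\Sigma=(P+K)^{-1},\qquad \tS=(P+\bar K_2)^{-1}\succeq\Sigma .
\]
A tilde always refers to the second message alone. For
$A=\diag(A_1,A_2)\succeq0$ define
\begin{align*}
\Psi_1&=\Sigma_{11}-(\Sigma A\Sigma)_{11},\\
\Psi_2&=\Sigma_{22}-\nu\tS_{22}-(\Sigma A\Sigma)_{22}.
\end{align*}
These are the gradients of $2J_m(K)+\tr(A\Sigma(K))$ with respect to $K_1$ and
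$K_2$. We call $(K,A)$ a \emph{Karush--Kuhn--Tucker (KKT) pair} if
\begin{align}
\Psi_i\succeq0,\qquad\Psi_iK_i=0,\qquad i=1,2. \label{eq:kkt}
\end{align}
Since $\tS\succeq\Sigma$, every KKT pair satisfies
\begin{align}
(\Sigma A\Sigma)_{11}\preceq\Sigma_{11},\qquad
(\Sigma A\Sigma)_{22}\preceq m\Sigma_{22}. \label{eq:blocks}
\end{align}

\begin{lemma}[First-order conditions]\label{lem:kkt}
(a) There is a KKT pair $(K,A)$ such that $K$ is feasible and
\begin{align}
\tr(A_iS)\le\tr(A_i\Sigma_{ii})\quad\text{for all }S\in\cF_i,\ i=1,2.
\label{eq:normal}
\end{align}
(b) Under \eqref{eq:trace}, if all blocks of $Q$ are diagonal, then $K$ and
$A$ can be chosen diagonal.
\end{lemma}

\begin{proof}
(a) The feasible set is closed and contains large multiples of $I$. Also
$J_m\ge m\iota$ tends to infinity with $\|K\|$. So $J_m$ has a feasible
minimizer $K$. Consider the convex problem of minimizing
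$\langle2\nabla J_m(K),K'-K\rangle$ over block-diagonal $K'\succeq0$ subject to
\[
\big(\Sigma-\Sigma(K'-K)\Sigma\big)_{ii}\in\cF_i,\qquad i=1,2.
\]
Suppose that an admissible $K'$ has negative value. Then so has $K'+\eta I$
for a small $\eta>0$. Put $K^\epsilon=K+\epsilon(K'+\eta I-K)$. Then
\[
\Sigma(K^\epsilon)=\Sigma-\epsilon\Sigma(K'-K)\Sigma
-\epsilon\eta\Sigma^2+O(\epsilon^2).
\]
For small $\epsilon$, the matrix $K^\epsilon$ is therefore feasible and
$J_m(K^\epsilon)<J_m(K)$, a contradiction. Hence $K'=K$ is optimal.

The point $K'=K+I$ satisfies Slater's condition. So there are multipliers
$A_i$ obeying \eqref{eq:normal} such that $K$ minimizes
$\sum_i\tr(\Psi_iK_i')$ over $K_i'\succeq0$. This is \eqref{eq:kkt}. Since
$\cF_i$ is closed downwards, \eqref{eq:normal} forces $A_i\succeq0$.

(b) Repeat the argument with $K$ and $K'$ restricted to diagonal matrices.
By \eqref{eq:normal}, each $A_i$ is a multiple of the identity. Thus $\Psi_i$
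is diagonal, and optimality over diagonal $K'$ gives \eqref{eq:kkt}.
\end{proof}

\begin{definition}\label{def:cert}
A \emph{certificate} for $(\Sigma,A,m)$ consists of a matrix
$N=\diag(N_1,N_2)$ with $0\prec N\preceq\Sigma$, and a matrix
$\Lambda\succeq0$ with $\Lambda_{11}=N_1$ and $\Lambda_{22}=mN_2$, such that
\begin{align}
Z=\Sigma-N+\Lambda-\Sigma A\Sigma\succeq0. \label{eq:Z}
\end{align}
\end{definition}

The next theorem shows that a KKT pair with a certificate is optimal among
all codes.

\begin{theorem}[Converse from a certificate]\label{thm:converse}
Let $(K,A)$ be a KKT pair such that $(\Sigma,A,m)$ has a certificate.\\
(a) Let $M_1-X_1^n-X_2^n-M_2$ be a Markov chain with $I(X^n;M)<\infty$, and
let $E$ be given by \eqref{eq:E}. Then
\begin{multline}
\frac2n\big[I(X^n;M)-\nu I(X^n;M_2)\big]+\tr(AE)\\
\ge2J_m(K)+\tr(A\Sigma). \label{eq:main}
\end{multline}
(b) The inequality is strict if $n=1$ and $M$ is the output of Gaussian test
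channels with matrix $K'\ne K$.
\end{theorem}

\begin{proof}
\emph{Step 1: A path of observations.} Put $\Theta=\Sigma-N\succeq0$, and for
$t\in[0,1]$ let
\[
\Sigma_t=\Sigma-t\Theta,\quad T_t=\Sigma_t^{-1}-\Sigma^{-1},\quad
H_t=\Theta^{1/2}\Sigma_t^{-1}.
\]
Then $T_0=0$ and $\dot T_t=H_t\T H_t=\Sigma_t^{-1}\Theta\Sigma_t^{-1}$. For
each letter $k$ define
\[
dY_t(k)=H_tX(k)\,dt+dW_t(k),\qquad Y_0(k)=0,
\]
where the standard Brownian motions $W(k)$ are independent of each other and
of $(X^n,M)$. Let $\cY_t$ denote all these observations up to time $t$. Given
$\cY_t$, the letters are independent Gaussian vectors with covariance
$Q_t=(P+T_t)^{-1}$. With $\tS_t=(P+\bar K_2+T_t)^{-1}$ we have
\begin{align}
\Sigma_t^{-1}=\tS_t^{-1}+\bar K_1,\qquad
\tS_t^{-1}=Q_t^{-1}+\bar K_2. \label{eq:prec}
\end{align}
In this proof a single subscript on $\Sigma$, $\tS$, $Q$, $E$, $\tE$, $\Phi$
or $\phi$ is a time.

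Let $E_t$ and $\tE_t$ be the matrices \eqref{eq:E} with $M$ replaced by
$(M,\cY_t)$ and $(M_2,\cY_t)$, respectively. Then $E_0=E$ and
$E_t\preceq\tE_t\preceq Q_t$. For the test channels $K$ these matrices equal
$\Sigma_t$ and $\tS_t$. We measure the deviations by
\begin{align*}
\Phi_t&=\Sigma_t^{-1}(\Sigma_t-E_t)\Sigma_t^{-1},\\
\tP_t&=\tS_t^{-1}(\tS_t-\tE_t)\tS_t^{-1}.
\end{align*}

\emph{Step 2: $\Phi_t$ and $\tP_t$ are nondecreasing.} Let $s<t$, fix a
letter, and let $\widehat X$ be its conditional mean given $(M,\cY_s)$. We have
\[
\int_s^tH_r\T dY_r=(T_t-T_s)X+\xi,
\]
where $\xi$ has covariance $T_t-T_s$ and is independent of $(X^n,M,\cY_s)$.
The estimator
\[
\widehat X+\Sigma_t\Big(\int_s^tH_r\T dY_r-(T_t-T_s)\widehat X\Big)
\]
has error $\Sigma_t\big(\Sigma_s^{-1}(X-\widehat X)-\xi\big)$. The conditional
mean does at least as well, so averaging over the letters gives
\[
\Sigma_t^{-1}E_t\Sigma_t^{-1}\preceq
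\Sigma_s^{-1}E_s\Sigma_s^{-1}+T_t-T_s .
\]
As $T_t-T_s=\Sigma_t^{-1}-\Sigma_s^{-1}$, this says $\Phi_t\succeq\Phi_s$. The
same proof applies to $\tP_t$, because $T_t-T_s=\tS_t^{-1}-\tS_s^{-1}$ as well.

\emph{Step 3: $\tP_t=\diag(0,\phi_t)$ for some $\phi_t$.} For each letter,
$X-\Ex\{X|X_2^n,\cY_t\}$ is independent of $(X_2^n,\cY_t,M_2)$. Hence
$\Ex\{X|M_2,\cY_t\}-\Ex\{X|\cY_t\}$ lies in the span of the last $p_2$ columns
of $Q_t$. Its covariance, averaged over the letters, is $Q_t-\tE_t$, which
therefore has the form $Q_t\diag(0,*)Q_t$. The same is true of $Q_t-\tS_t$,
and hence of $\tS_t-\tE_t$. The claim follows because
$\tS_t^{-1}Q_t=I+\bar K_2Q_t$ maps $\{0\}\times\mathbb{R}^{p_2}$ into itself.

\emph{Step 4: Comparison of $\Phi_t$ and $\phi_t$.} If $\bar K_1x=0$, then
\eqref{eq:prec} gives $\Sigma_t^{-1}x=\tS_t^{-1}x$. Calling this vector $z$,
\[
x\T(\Phi_t-\tP_t)x=z\T(\tE_t-E_t)z\ge0 .
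\]
If instead $\bar K_2x=0$, then $z=\tS_t^{-1}x=Q_t^{-1}x$ satisfies
\[
x\T\tP_tx=z\T(Q_t-\tE_t)z\ge0 .
\]
The diagonal blocks of \eqref{eq:Z} are
\[
Z_{11}=\Psi_1,\qquad Z_{22}=\Psi_2+\nu(\tS_{22}-N_2).
\]
Since $Z\succeq0$ and $\Psi_1K_1=0$, we have $\bar K_1Z=0$. The first
inequality thus gives $\tr(Z\Phi_t)\ge\tr(Z_{22}\phi_t)$. The second, with
\eqref{eq:kkt}, gives $\tr(\Psi_2\phi_t)\ge0$. Therefore
\begin{align}
\nu\tr\big((\tS_{22}-N_2)\phi_t\big)\le\tr(Z\Phi_t). \label{eq:compare}
\end{align}

\emph{Step 5: The end of the path.} The matrix $P+T_1=N^{-1}-K$ is block
diagonal. So $(X_1^n,M_1)$ and $(X_2^n,M_2)$ are independent given $\cY_1$, and
\begin{multline}
I(X^n;M)-\nu I(X^n;M_2)=I(\cY_1;M)-\nu I(\cY_1;M_2)\\
+I(X_1^n;M_1|\cY_1)+mI(X_2^n;M_2|\cY_1). \label{eq:split}
\end{multline}
Moreover $E_1=\diag(\Gamma_1,\Gamma_2)$ for some $\Gamma_i$, and $\Sigma_1=N$.
Hence $\Phi_1$ is block diagonal. Also $(\tS_1)_{22}=N_2$ by \eqref{eq:prec}.
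The Gaussian maximum entropy bound and the concavity of $\log\det$ give
\begin{align}
\frac2nI(X_i^n;M_i|\cY_1)&\ge\log\frac{\det(Q_1)_{ii}}{\det\Gamma_i}
\nonumber\\
&\ge\log\frac{\det(Q_1)_{ii}}{\det N_i}+\tr\big(N_i(\Phi_1)_{ii}\big).
\label{eq:end}
\end{align}
The last logarithm is the value of the left side for the test channels $K$.
The two trace terms, with weights $1$ and $m$, add up to $\tr(\Lambda\Phi_1)$.

\emph{Step 6: Information along the path.} Duncan's theorem \cite{duncan}
states that the mutual information between a square-integrable signal and its
observation in independent white Gaussian noise is half the integrated causal
mean-square error. Apply it with and without conditioning on the messages:
\begin{align*}
\frac2nI(\cY_1;M)&=\int_0^1\tr\big(\dot T_t(Q_t-E_t)\big)dt,\\
\frac2nI(\cY_1;M_2)&=\int_0^1\tr\big(\dot T_t(Q_t-\tE_t)\big)dt.
\end{align*}
Let $\bar\Phi=\int_0^1\Phi_tdt$ and $\bar\phi=\int_0^1\phi_tdt$. The first
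integral exceeds its value for the test channels $K$ by
$\tr(\Theta\bar\Phi)$. By Step 3, the second exceeds its value by
$\int_0^1\tr(G_t\phi_t)dt$, where
\[
G_t=(\tS_t\dot T_t\tS_t)_{22}=-\frac{d}{dt}(\tS_t)_{22}.
\]
By \eqref{eq:prec} and the matrix inversion lemma,
\[
\tS_t=\Sigma_t+\Sigma_t\bar K_1^{1/2}
\big(I-\bar K_1^{1/2}\Sigma_t\bar K_1^{1/2}\big)^{-1}\bar K_1^{1/2}\Sigma_t .
\]
The inverted matrix is positive definite because
$\Sigma_t^{-1}\succ\bar K_1$. The map $(B,C)\mapsto B\T C^{-1}B$ is jointly
matrix convex for $C\succ0$, and $\Sigma_t$ is affine in $t$. Thus $\tS_t$ is
matrix convex, and $G_t$ is nonincreasing. By Step 2,
$\tr\big((G_s-G_t)(\phi_s-\phi_t)\big)\le0$ for all $s,t$. Integrating over
$s$ and $t$, and using $\int_0^1G_tdt=\tS_{22}-N_2$, we get
\begin{align}
\int_0^1\tr(G_t\phi_t)dt\le\tr\big((\tS_{22}-N_2)\bar\phi\big).
\label{eq:cheb}
\end{align}

\emph{Step 7: Conclusion.} Subtract from \eqref{eq:split} the same identity
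for the test channels $K$, and use \eqref{eq:compare}, \eqref{eq:end} and
\eqref{eq:cheb}:
\begin{align*}
&\frac2n\big[I(X^n;M)-\nu I(X^n;M_2)\big]-2J_m(K)\\
&\quad\ge\tr(\Theta\bar\Phi)-\tr(Z\bar\Phi)+\tr(\Lambda\Phi_1)\\
&\quad\ge\tr\big((\Theta-Z+\Lambda)\bar\Phi\big)=\tr(\Sigma A\Sigma\bar\Phi)\\
&\quad\ge\tr(\Sigma A\Sigma\Phi_0)=\tr\big(A(\Sigma-E)\big).
\end{align*}
The last two inequalities use $\Phi_0\preceq\bar\Phi\preceq\Phi_1$,
$\Lambda\succeq0$ and $A\succeq0$. This proves (a).

In case (b), $E_1=(N^{-1}+K'-K)^{-1}\ne N$. Since $\log\det$ is strictly
concave, the second inequality of \eqref{eq:end} is strict for some $i$.
\end{proof}

\section{Canonical Variables of the Error and Characterization of the Rate
Region}

The next lemma supplies certificates. In cases (i) and (ii) no relation
between the eigenvectors of $A$ and of $\Sigma$ is assumed.

\begin{lemma}[Existence of a certificate]\label{lem:cert}
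Let $m\in(0,1]$, $\Sigma\succ0$ and $A=\diag(A_1,A_2)\succeq0$ satisfy
\eqref{eq:blocks}. Then $(\Sigma,A,m)$ has a certificate in each of the
following cases:\\
(i) $\rho(\Sigma)\le0.85$;\\
(ii) $m\le0.85$;\\
(iii) all blocks of $\Sigma$ and $A$ are diagonal.
\end{lemma}

\begin{proof}
See Section~\ref{app:cert}.
\end{proof}

\begin{theorem}[Minimum weighted sum rate]\label{thm:lines}
Let $Q\succ0$, let $\cF_1,\cF_2$ be fidelity sets, and let $w_1,w_2>0$ have
weight ratio $m$. Assume one of the following.
\begin{itemize}
\item[(H1)] $m\le0.85$.
\item[(H2)] $\rho(Q)\le0.85$.
\item[(H3)] The criteria are \eqref{eq:cov}, and
$\|D_1^{1/2}P_{12}D_2^{1/2}\|\le3$. This holds in particular if
$\diag(D_1,D_2)\preceq6Q$.
\item[(H4)] The criteria are \eqref{eq:trace}, and all blocks of $Q$ are
diagonal.
\end{itemize}
Then
\[
\min_{\cR}\,(w_1R_1+w_2R_2)=\min_{\cG}\,(w_1R_1+w_2R_2),
\]
and there is exactly one feasible $K$ for which $\cB(K)$ contains a minimizer.
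\end{theorem}

\begin{proof}
Take $w=(1,m)$ and the pair $(K,A)$ of Lemma~\ref{lem:kkt}. Under (H1) or
(H4), a certificate exists by Lemma~\ref{lem:cert}(ii) or (iii).

For (H2) and (H3), note that $(\Sigma^{-1})_{12}=P_{12}$, since $K$ is block
diagonal. Inverting $\Sigma$ in its canonical variables gives
\begin{align}
\frac{\rho(\Sigma)}{1-\rho(\Sigma)^2}
=\big\|\Sigma_{11}^{1/2}P_{12}\Sigma_{22}^{1/2}\big\|. \label{eq:rho}
\end{align}
The right side is nondecreasing in $\Sigma_{11}$ and in $\Sigma_{22}$, and the
identity also holds with $Q$ in place of $\Sigma$. Since $\Sigma\preceq Q$, we
get $\rho(\Sigma)\le\rho(Q)$. Under (H3), the right side of \eqref{eq:rho} is
at most $3<0.85/(1-0.85^2)$. In both cases $\rho(\Sigma)\le0.85$, and
Lemma~\ref{lem:cert}(i) applies. If $D=\diag(D_1,D_2)\preceq6Q$, then
$\|D^{1/2}PD^{1/2}-3I\|\le3$, which implies the inequality in (H3).

Every code satisfies
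\begin{align*}
n(R_1+mR_2)&\ge H(M_1|M_2)+mH(M_2)\\
&=I(X^n;M)-\nu I(X^n;M_2).
\end{align*}
If $E_{ii}-\eta I\in\cF_i$, then \eqref{eq:normal} gives
$\tr(AE)\le\tr(A\Sigma)+\eta\tr A$. By Theorem~\ref{thm:converse}(a) with
$\eta\to0$, we have $R_1+mR_2\ge J_m(K)$ on $\cR$. This value is attained in
$\cB(K)\subseteq\cG\subseteq\cR$. Finally, Theorem~\ref{thm:converse}(b) and
\eqref{eq:normal} give $J_m(K')>J_m(K)$ for every feasible $K'\ne K$.
\end{proof}

\begin{theorem}[Rate region]\label{thm:region}
Let $Q\succ0$ and let $\cF_1,\cF_2$ be fidelity sets.\\
(a) Under (H2), (H3) or (H4), $\cR=\cG$.\\
(b) With no further assumption,
$\frac{37}{34}\cR\subseteq\conv\cG\subseteq\cR$.
\end{theorem}

\begin{proof}
The set $\cG$ lies in the nonnegative quadrant and is closed upwards. It is
closed, because a bound on the sum rate bounds $K$. Its convex hull is closed
too. Indeed, in a convergent sequence of convex combinations of three points,
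pass to a subsequence on which the coefficients converge. The points with
positive limiting coefficient stay bounded, so the limit dominates a convex
combination of points of $\cG$.

Let $h(w)=\inf_{r\in\cG}w\cdot r$. A point $r\notin\conv\cG$ satisfies
$w\cdot r<h(w)$ for some $w\ge0$, and a small increase makes both weights
positive. Hence
\begin{align}
\conv\cG=\{r:w\cdot r\ge h(w)\text{ for all }w_1,w_2>0\}. \label{eq:hull}
\end{align}

(a) Theorem~\ref{thm:lines} and \eqref{eq:hull} give $\cR=\conv\cG$. Every
point of $\cR$ dominates a boundary point $r$, so it suffices to show
$r\in\cG$. Write $r$ as a convex combination, with positive coefficients, of
points of $\cG$. They all lie on a supporting line at $r$, with normal
$w\ge0$. If both weights are positive, the uniqueness in
Theorem~\ref{thm:lines} puts these points in one convex set $\cB(K)$, which
then contains $r$. If one weight is zero, then $r$ dominates one of the
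points. In both cases $r\in\cG$.

(b) Let $r\in\cR$ and $m_0=0.85$. By \eqref{eq:hull}, (H1) and symmetry, it
suffices to prove $h(1,m)\le\frac{37}{34}(r_1+mr_2)$ for $m_0<m\le1$. Put
$x=m/m_0-1$ and $y=1/(mm_0)-1$, which are positive. Since $h$ is monotone and
homogeneous, Theorem~\ref{thm:lines} under (H1) gives
\begin{align*}
h(1,m)&\le\tfrac{m}{m_0}h(1,m_0)\le(1+x)r_1+mr_2,\\
h(1,m)&\le\tfrac1{m_0}h(m_0,1)\le r_1+(1+y)mr_2 .
\end{align*}
Averaging with weights proportional to $y$ and $x$,
\[
h(1,m)\le\Big(1+\frac{xy}{x+y}\Big)(r_1+mr_2).
\]
Now $(1+\sqrt{xy})^2\le(1+x)(1+y)=m_0^{-2}$, so
$xy/(x+y)\le\frac12\sqrt{xy}\le\frac3{34}$.
\end{proof}

\begin{remark}
Condition (H4) covers every nonsingular tuple in the canonical variable form
used in \cite{scc}, however close to one its canonical correlations are. For
$p_1=p_2=1$ it recovers the optimality theorem of \cite{wtv}.
\end{remark}

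\begin{remark}
The positive surface of \cite{scc}, on which Gray's bound is tight, is
$\diag(D_1,D_2)\prec Q$ with $D_i=(\Delta_i/p_i)I$. For covariance criteria,
(H3) includes this set and its enlargement by a factor of six.
\end{remark}

\section{Evaluation of the Rate Distortion Region for Stationary Processes}

In this section $(X_1(k),X_2(k))$, $k\in\mathbb{Z}$, are jointly stationary,
real, scalar, zero-mean Gaussian processes with
\[
\Ex\{X(k)X(l)\T\}=\frac1{2\pi}\int_{-\pi}^{\pi}
e^{\mathrm{i}(k-l)\theta}S(\theta)\,d\theta .
\]
Their rate distortion region is the closure of the set of
$(R_1,R_2,\Delta_1,\Delta_2)$ attained by separate block codes, where
$\Delta_i$ bounds the mean-square error per sample of source $i$. The region is
convex and closed upwards, so it is determined by the infima of linear
functionals with positive coefficients. Up to scaling and exchange of the
encoders, the next theorem evaluates all of them.

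\begin{theorem}[Sources with memory]\label{thm:process}
Let $S(\theta)$ be continuous and positive definite on the unit circle. For
$m\in(0,1]$ and $\lambda_1,\lambda_2>0$, the infimum of
$R_1+mR_2+\lambda_1\Delta_1+\lambda_2\Delta_2$ on the rate distortion region is
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\ell\big(S(\theta)\big)d\theta,
\]
where, with $K=\diag(k_1,k_2)$,
\begin{multline*}
\ell(S)=\min_{k_1,k_2\ge0}\Big\{\tfrac12\log\det(I+SK)
-\tfrac\nu2\log(1+S_{22}k_2)\\
+\sum_{i=1}^2\lambda_i\big((S^{-1}+K)^{-1}\big)_{ii}\Big\}.
\end{multline*}
\end{theorem}

\begin{proof}
See Section~\ref{app:process}.
\end{proof}

Thus the frequencies can be treated one at a time, at common prices
$(1,m,\lambda_1,\lambda_2)$. This is the two-encoder counterpart of reverse
water-filling. The threshold $0.85$ plays no role here.

\section{Conclusion}

For separate encoding of a nonsingular Gaussian tuple with individual
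criteria, Gaussian test channels minimize the weighted sum rate whenever
$\min\{\rho(Q),m\}\le0.85$, and also under (H3) and (H4). We do not claim that
$0.85$ is the largest possible constant. When both $\rho(Q)$ and $m$ exceed
it, and neither (H3) nor (H4) holds, we have determined the minimum weighted
sum rate only up to the factor $37/34$.

\section{Appendices}

\subsection{A Matrix Completion Lemma}

\begin{lemma}\label{lem:complete}
Let $\Xi$ be a symmetric two-by-two block matrix, and let $C_1,C_2\succ0$.
Suppose that $\Xi+\diag(gC_1,g^{-1}C_2)\succeq0$ for every $g>0$. Then there
is a matrix $L$ such that
\[
\begin{pmatrix}C_1&L\\L\T&C_2\end{pmatrix}\succeq0,\qquad
\Xi+\begin{pmatrix}0&L\\L\T&0\end{pmatrix}\succeq0 .
\]
\end{lemma}

\begin{proof}
By a block-diagonal congruence we may take $C_i=I$. The first condition is
then $\|L\|\le1$. By the minimax theorem, it suffices to show
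\begin{align}
\tr(\Xi\Omega)+2\|\Omega_{12}\|_*\ge0 \label{eq:dual}
\end{align}
for every $\Omega\succeq0$ of trace one, where $\|\cdot\|_*$ is the nuclear
norm.

Factor $\Omega_{ij}=O_iO_j\T$, and put $a_i=O_i\T O_i+\eta I$ with $\eta>0$.
The positive definite matrix
\[
G=a_1^{-1/2}\big(a_1^{1/2}a_2a_1^{1/2}\big)^{1/2}a_1^{-1/2}
\]
satisfies $Ga_1G=a_2$, and so
\[
\tr(a_1G)=\tr(a_2G^{-1})=\big\|a_1^{1/2}a_2^{1/2}\big\|_* .
\]
Write $G=\sum_jg_je_je_j\T$ with orthonormal $e_j$. Apply the hypothesis with
$g=g_j$ to the vector $(O_1e_j,O_2e_j)$, and sum over $j$. This gives
\[
\tr(\Xi\Omega)+\tr(a_1G)+\tr(a_2G^{-1})\ge0 .
\]
As $\eta\to0$, polar decomposition shows that
$\|a_1^{1/2}a_2^{1/2}\|_*\to\|O_1O_2\T\|_*$, which proves \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

\emph{Step 1: Canonical variables.} Hypothesis \eqref{eq:blocks} and
Definition~\ref{def:cert} are invariant under invertible block-diagonal
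changes of variables, with $A$ transformed as a quadratic form. We may also
assume $p_1=p_2$: append uncorrelated coordinates of unit variance on which
$A$ vanishes, and pass to principal submatrices at the end. By a singular
value decomposition we may therefore take
\[
\Sigma=\begin{pmatrix}I&D_\sigma\\D_\sigma&I\end{pmatrix},\quad
D_\sigma=\diag(\sigma_j),\quad0\le\sigma_j\le\rho(\Sigma).
\]
Then \eqref{eq:blocks} reads
\begin{align}
A_1+D_\sigma A_2D_\sigma\preceq I,\qquad
A_2+D_\sigma A_1D_\sigma\preceq mI. \label{eq:can}
\end{align}
In case (iii) only scalings and sign changes are needed, so $A$ stays
diagonal.

\emph{Step 2: Case (iii).} A direct sum of certificates is a certificate, so
let $D_\sigma=\sigma$ and $A_i=a_i$ be scalars. Take $N_1=N_2=1-\sigma$ and put
$e=1-a_1-a_2$. We need $L=\Lambda_{12}$ with $|L|\le\sqrt m(1-\sigma)$ such that
\[
Z=\begin{pmatrix}1-a_1-\sigma^2a_2&\sigma e+L\\
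\sigma e+L&m+\nu\sigma-a_2-\sigma^2a_1\end{pmatrix}\succeq0 .
\]
If $e\ge0$, take $L=0$. Then $Z-e(1,\sigma)\T(1,\sigma)$ is diagonal, with
entries $a_2(1-\sigma^2)$ and $(m-a_2)(1-\sigma^2)+\nu\sigma(1-\sigma)$. Both
are nonnegative.

If $e<0$, take $L=-\sigma e$. Then $Z$ is diagonal, and nonnegative by
\eqref{eq:can}. Adding the two inequalities \eqref{eq:can} gives
$-e\le(m-\sigma^2)/(1+\sigma^2)$. Hence
\[
0\le L\le m(1-\sigma)\frac{\sigma+\sigma^2}{1+\sigma^2}\le\sqrt m(1-\sigma).
\]

\emph{Step 3: Choice of $N$ in cases (i) and (ii).} For each
$\sigma=\sigma_j$, let $\tau\in[0,1)$ be the unique solution of
$\sigma^2=m\tau^2/(1-\nu\tau)$, and put
\[
\omega=\frac m{1-\nu\tau},\quad s=\frac{\sigma^2}m,\quad
n_1=1-\tau,\quad n_2=1-\omega\tau .
\]
Then $m\le\omega\le1$ and $\sigma^2=\omega\tau^2\le\tau^2\le s$. Further,
\begin{align}
1-\nu n_2=\omega,\quad mn_2=\omega(1-\tau),\quad s=\tau^2+\nu\tau s.
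\label{eq:ids}
\end{align}
Let $N_i$ be diagonal with these entries $n_i$. Then $0\prec N\preceq\Sigma$,
because $(1-n_1)(1-n_2)=\sigma^2$.

Apply Lemma~\ref{lem:complete} with $C_1=N_1$, $C_2=mN_2$ and
$\Xi=\Sigma-\diag(0,\nu N_2)-\Sigma A\Sigma$. It yields a certificate provided
that, for every $g>0$,
\begin{align}
\Sigma A\Sigma\preceq W_g:=\Sigma+\diag\big(gN_1,(m/g-\nu)N_2\big).
\label{eq:Wg}
\end{align}
Fix $g$, and put $\alpha=1/(1+g)$ and $\beta=g/(1+g)$.

\emph{Step 4: Elimination of $A$.} Let $B,B'\succeq0$ be $2\times2$ matrices
with $B_{11}+B'_{11}=B_{22}+B'_{22}=1$. Define
\[
\Pi=\begin{pmatrix}B_{11}I&B_{12}D_\sigma\\
B_{12}D_\sigma&B_{22}D_\sigma^2\end{pmatrix}
+\frac1m\begin{pmatrix}B'_{11}D_\sigma^2&B'_{12}D_\sigma\\
B'_{12}D_\sigma&B'_{22}I\end{pmatrix}.
\]
By \eqref{eq:can}, the block rows $(A_1^{1/2},\,D_\sigma A_2^{1/2})$ and
$m^{-1/2}(D_\sigma A_1^{1/2},\,A_2^{1/2})$ are contractions. So for scalars
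$b_1,b_2$ and vectors $x_1,x_2$, each of
\begin{gather*}
\big\|b_1A_1^{1/2}x_1+b_2D_\sigma A_2^{1/2}x_2\big\|^2,\\
m^{-1}\big\|b_1D_\sigma A_1^{1/2}x_1+b_2A_2^{1/2}x_2\big\|^2
\end{gather*}
is at most $b_1^2\|x_1\|^2+b_2^2\|x_2\|^2$. Write $B$ and $B'$ as sums of
matrices $bb\T$, apply the first bound to the terms of $B$ and the second to
those of $B'$, and add. The result is $A^{1/2}\Pi A^{1/2}\preceq I$.

It therefore suffices to show that $W_g\succ0$, and to choose $B,B'$ so that
\begin{align}
\Sigma W_g^{-1}\Sigma\preceq\Pi . \label{eq:goal}
\end{align}
Indeed, this gives $\|W_g^{-1/2}\Sigma A^{1/2}\|\le1$, which is \eqref{eq:Wg}.
Inequality \eqref{eq:goal} does not contain $A$. It splits into one $2\times2$
inequality for each $\sigma_j$, but $B$ and $B'$ must be the same for all $j$.
From now on, $\Sigma$, $W_g$ and $\Pi$ denote the $2\times2$ blocks for one
$\sigma$.

\emph{Step 5: The left side of \eqref{eq:goal}.} By \eqref{eq:ids},
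\[
W_g=\begin{pmatrix}1+g(1-\tau)&\sigma\\
\sigma&\omega\big(1+(1-\tau)/g\big)\end{pmatrix}.
\]
Its determinant is $\omega(1-\tau)/(\alpha\beta)>0$, so $W_g\succ0$. With
$\zeta=(1,-\omega^{-1/2})\T$,
\begin{align*}
W_g^{-1}&=\diag(\alpha,\beta/\omega)
+\frac{\alpha\beta\tau}{1-\tau}\zeta\zeta\T,\\
\Sigma\zeta&=(1-\tau)(1,-\sqrt\omega/m)\T .
\end{align*}
Let $u=(1,\sigma)\T$, $v=(\sigma,1)\T$ and
$\Pi_0=\alpha uu\T+(\beta/m)vv\T$. Since
$\beta/\omega=(\beta/m)(1-\nu\tau)\le(\beta/m)(1-\alpha\nu\tau)$,
\begin{align}
&\frac{\Sigma W_g^{-1}\Sigma-\Pi_0}{\alpha\beta}\nonumber\\
&\quad\preceq\tau(1-\tau)\begin{pmatrix}1&-\sqrt\omega/m\\
-\sqrt\omega/m&\omega/m^2\end{pmatrix}-\frac{\nu\tau}mvv\T\nonumber\\
&\quad=\begin{pmatrix}\tau-s&\sigma(\tau-1/m)\\
\sigma(\tau-1/m)&\tau-s\end{pmatrix}, \label{eq:left}
\end{align}
where the equality follows from \eqref{eq:ids}.

\emph{Step 6: The right side of \eqref{eq:goal}.} Take
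\[
(\delta,c)=\begin{cases}(0.585,\ 0.81)&\text{in case (i)},\\
(0.66,\ 0.88)&\text{in case (ii)}.\end{cases}
\]
In both cases $\delta^2+m^2c^2<0.999$, so $mc\le c_0:=\sqrt{1-\delta^2}$. Define
\begin{align*}
B&=\alpha\begin{pmatrix}1+\beta\delta&\gamma\\
\gamma&1-\beta\delta\end{pmatrix},\\
B'&=\beta\begin{pmatrix}1-\alpha\delta&\gamma'\\
\gamma'&1+\alpha\delta\end{pmatrix},\\
\gamma&=1-\beta^2(1-c_0),\\
\gamma'&=1-\alpha+\alpha mc+\alpha\beta m(1-c_0).
\end{align*}
The diagonals of $B$ and $B'$ add up to one, and
$0\le\gamma'\le1-\alpha^2(1-c_0)$. For $x\in[0,1]$, convexity of the square
gives
\[
\big(1-x^2(1-c_0)\big)^2\le1-x^2+x^2c_0^2=1-x^2\delta^2 .
\]
Taking $x=\beta$ and $x=\alpha$ shows that $B,B'\succeq0$. Substitution gives
\[
\frac{\Pi-\Pi_0}{\alpha\beta}=
\begin{pmatrix}\delta(1-s)&\sigma(c-1/m)\\
\sigma(c-1/m)&\delta(1/m-\sigma^2)\end{pmatrix}.
\]
Comparing with \eqref{eq:left}, we see that \eqref{eq:goal} follows from
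\begin{align}
\begin{pmatrix}F_1&\sigma(c-\tau)\\\sigma(c-\tau)&F_2\end{pmatrix}\succeq0,
\label{eq:final}
\end{align}
where
\[
F_1=\delta-\tau+(1-\delta)s,\qquad F_2=F_1+\delta\nu(1/m+s).
\]

\emph{Step 7: Proof of \eqref{eq:final}.} As $F_2\ge F_1$, the inequality
$F_1\ge\sigma|c-\tau|$ is sufficient. Put $f(x)=\delta-x+(1-\delta)x^2$, so
that $F_1\ge f(\tau)$. Recall that $\sigma\le\tau$.

\emph{Both cases, $\tau\le c$.} The quadratic
\[
f(x)-x(c-x)=(2-\delta)x^2-(1+c)x+\delta
\]
has discriminant $-0.035$ in case (i) and $-0.0032$ in case (ii). It is
therefore positive, and $F_1\ge\sigma(c-\tau)$.

\emph{Case (i), $c<\tau\le r:=0.85$.} The function
\[
f(x)-x(x-c)=0.585(1-x^2)-0.19x
\]
decreases on $[0,r]$ and equals $0.0008375$ at $r$. Hence
$F_1\ge\sigma(\tau-c)$.

\emph{Case (i), $\tau>r$.} The last identity in \eqref{eq:ids} can be written
as $s(1-\tau)=\tau(\tau-\sigma^2)$. Since $\sigma\le r$,
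\[
s\ge\frac{r(\tau-r^2)}{1-r}=r^2+\frac{17}3(\tau-r).
\]
Also $\frac{17}3(1-\delta)-1>r$, and $f(r)\ge r(r-c)$ by the previous case.
Therefore
\[
F_1\ge f(r)+r(\tau-r)\ge r(\tau-c)\ge\sigma(\tau-c).
\]

\emph{Case (ii), $\tau>c$.} Here $\nu\ge0.15$, so
\[
F_1\ge0.66-\tau+0.34\,\frac{\tau^2}{1-0.15\tau}.
\]
On $[0,1]$ the derivative of the fraction is at most $1.85/0.85^2<2.6$. So the
right side decreases in $\tau$, and its value at $\tau=1$ gives $F_1\ge0.06$.
Consequently
\[
F_2\ge0.06+0.66\cdot0.15\,(1/0.85+0.88^2)>0.25 .
\]
Thus $F_1F_2>0.015>0.12^2\ge\sigma^2(\tau-c)^2$. This proves \eqref{eq:final}
and the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:process}}\label{app:process}

Consider one draw of a finite-dimensional Gaussian tuple with covariance
$Q\succeq0$, encoded separately with message sets $\mathcal M_1,\mathcal M_2$.
Let $\mathcal C(Q)$ be the infimum of
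\[
\log|\mathcal M_1|+m\log|\mathcal M_2|
+\sum_{i=1}^2\lambda_i\Ex\|X_i-\widehat X_i\|^2 .
\]
Let $\mathcal C^\infty(Q)=\lim_n\mathcal C(Q^{\oplus n})/n\le\mathcal C(Q)$;
the limit exists by subadditivity. Let $Q^{(n)}$ be the covariance of $n$
consecutive samples of the processes. Again by subadditivity, the infimum in
the theorem equals $\lim_n\mathcal C(Q^{(n)})/n$. Denote the claimed value by
$\bar\ell$. We use three facts.

(P1) \emph{If $Q\preceq bQ'$ and $b\ge1$, then
$\mathcal C(Q)\le b\,\mathcal C(Q')$, and likewise for $\mathcal C^\infty$.}
Let $\xi$ be an independent Gaussian vector with covariance $bQ'-Q$, known to
all parties. Apply a code for $Q'$ to $(X+\xi)/\sqrt b$, rescale the output,
and subtract $\xi$. Some fixed value of $\xi$ does at least as well as the
average.

(P2) \emph{If $W$ is diagonal and $W_{jj}=1$ for $j\notin\mathcal I$, then}
\[
\mathcal C^\infty(Q)\le\mathcal C^\infty(WQW)
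+\max_i\lambda_i\sum_{j\in\mathcal I}Q_{jj},
\]
where $j$ indexes scalar coordinates. Encode $WX$, and reconstruct the
coordinates in $\mathcal I$ by zero.

(P3) \emph{If $Q\succ0$ is a direct sum of covariances $Q_j$ of scalar pairs,
then $\mathcal C^\infty(Q)=\sum_j\ell(Q_j)$.} The minimizers in the definition
of $\ell$ form a diagonal $K$, which is a KKT pair together with
$A_i=2\lambda_iI$. Lemma~\ref{lem:cert}(iii) and Theorem~\ref{thm:converse}
give the lower bound. The Berger--Tung theorem gives the upper bound.

The function $\ell$ is continuous on positive definite matrices, because its
minimizers are locally bounded. The Fej\'er means of $S$ converge uniformly to
$S$, so they lie between $b^{-1}S$ and $bS$ with $b\to1$. By (P1), we may thus
assume that $S$ is a trigonometric polynomial of degree $d$. Constants in
$O(\cdot)$ below depend only on $S$ and the weights.

For $n>2d$, let $C^{(n)}$ be the circulant version of $Q^{(n)}$, in which time
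lags are taken modulo $n$. Apply the real discrete Fourier transform at each
encoder. At the second encoder, also rotate each cosine--sine plane to remove
the phase of $S_{12}$. These maps are orthogonal and leave
$\mathcal C^\infty$ unchanged. They turn $C^{(n)}$ into $n$ independent scalar
pairs with covariances $S(2\pi j/n)$, up to the phase of $S_{12}$, on which
$\ell$ does not depend. By (P3),
$\mathcal C^\infty(C^{(n)})/n\to\bar\ell$.

Fix a positive integer $q$ and let $n$ be large. Choose angles
$\varphi_k\in[0,\pi/2]$ that vanish at the first and last $d$ times, change by
at most $\pi/(2q)$ per step, and equal $\pi/2$ except at the first and last
$d+q$ times. Let $W$ and $W'$ multiply both samples at time $k$ by
$\sin\varphi_k$ and $\cos\varphi_k$, respectively. Then
\[
WQ^{(n)}W=WC^{(n)}W.
\]
Let $F$ be either $Q^{(n)}$ or $C^{(n)}$. The entries of $WFW+W'FW'$ are those
of $F$ multiplied by $\cos(\varphi_k-\varphi_l)$. Since $F$ is cyclically
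banded, this matrix differs from $F$ by $O(q^{-2})$ in norm. The eigenvalues
of $F$ are bounded away from zero uniformly in $n$, so
$WFW\preceq(1+O(q^{-2}))F$. By (P1) and (P2),
\[
\mathcal C^\infty(Q^{(n)})\le\big(1+O(q^{-2})\big)\,
\mathcal C^\infty(C^{(n)})+O(q),
\]
and the same holds with $Q^{(n)}$ and $C^{(n)}$ exchanged. Letting
$n\to\infty$ and then $q\to\infty$ gives
$\mathcal C^\infty(Q^{(n)})/n\to\bar\ell$.

Since $\mathcal C\ge\mathcal C^\infty$, the infimum in the theorem is at least
$\bar\ell$. Conversely, blocks of $n$ samples separated by $d$ discarded
samples are independent and identically distributed. The infimum is therefore
at most $\big(\mathcal C^\infty(Q^{(n)})+O(1)\big)/(n+d)$, which tends to
$\bar\ell$. \hfill$\square$

\end{document}
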